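# Parallel Privacy-Preserving Computation and k-Means Clustering without Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

***Abstract*— Parallel algorithms for privacy-preserving k-means clustering obtain their speedup from homomorphic encryption. The standard alternative, based on oblivious transfer, makes each of $r$ parties communicate with all the others for every multiplication, and the speedup is lost. We show that this loss is avoidable. Assume oblivious transfer and a weak pseudorandom function computable by polynomial-size formulas. Then, without trusted setup, any circuit with $S$ multiplications and outputs can be evaluated in parallel communication time $\tilde O(S+\sqrt{rS})$ instead of $\tilde O(rS)$. Privacy holds against a static semi-honest coalition of any size, and $\tilde O$ hides a fixed polynomial in the security parameter. With a constant-locality pseudorandom generator of polynomial stretch in place of the pseudorandom function, sufficiently large Boolean circuits cost each party $O(1)$ bits per gate. We apply the first result to k-means clustering of vertically, horizontally and arbitrarily partitioned data. The gains concern communication, not local computation.**

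## I. Introduction

When a data set is spread among many owners, each new owner brings another party to be kept ignorant, but also another processor. Yu, Lee, Chang and Zhan [1] used these processors to accelerate privacy-preserving k-means clustering of $n$ points in $m$ dimensions. They reduced the time of an iteration from $O(nmk)$ to $O(nk)$ when each party holds a column of the data, and to $O(m(k+\log(n/k)))$ when each holds a row. They asked whether parallelism also helps for arbitrary partitions and for other problems.

Their speedup rests on homomorphic encryption, which merges the contributions of many parties into one ciphertext. Their algorithms fail if the key holder colludes with the party that collects the ciphertexts, but threshold homomorphic encryption resists collusion [2] [3]. We study the underlying question: *does parallel speedup need the homomorphism?*

The minimal assumption for general private computation against arbitrary coalitions is oblivious transfer (OT). In the OT-based protocol of Goldreich, Micali and Wigderson (GMW) [4], every pair among the $r$ parties interacts for every multiplication. For both partitions above this gives time $\tilde O(nmk)$, so nothing is gained from parallelism.

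The quadratic cost can be avoided if a constant fraction of the parties is honest [5]. Against $r-1$ colluders, an unconditional reduction to OT needs a transfer between every pair [5]. To our knowledge, all earlier protocols with subquadratic communication per gate at this threshold, preprocessing included, rely on homomorphic encryption or on specific algebraic or coding assumptions, such as learning parity with noise [6] [7]. Protocols for small computations in which each party communicates $o(r)$ bits altogether have used homomorphic encryption or trusted correlated randomness [8] [9].

Our contributions are as follows. They hold against static semi-honest coalitions of any size, without trusted setup. Time counts communication only, $S$ is the number of multiplications and outputs, and $\tilde O$ hides a fixed polynomial in the security parameter.

- From OT and a weak pseudorandom function with polynomial-size formulas, we evaluate any circuit in time $\tilde O(S+\sqrt{rS})$ (Theorem 3.4). For $S\ge r$ the total communication per gate drops from quadratic to linear in $r$. Both assumptions follow from the hardness of factoring Blum integers.
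- From OT and a constant-locality pseudorandom generator of polynomial stretch, we evaluate any Boolean circuit with $O(S)+\tilde O(r^2\sqrt S)$ bits per party (Theorem 3.5). These assumptions previously gave $O(r)$ amortized bits per party per gate [10]. For some circuits, $\Omega(rS)$ bits in total are necessary even with a trusted dealer, if the online phase uses only a random oracle [11].
- Under the first pair of assumptions, a k-means iteration with $k,m\le n$ takes time $\tilde O(nk)$ for vertical partitions, $\tilde O(mk+\sqrt{nmk})$ for horizontal partitions, and $\tilde O(n(k+m))$ for arbitrary partitions (Theorem 4.1).

Our main device superimposes the two partitions of [1] on a pseudorandom matrix. Each party holds one row and one secretly chosen column, and one column is held by nobody. Row sums and column sums cancel except in this vacant column, whose position encodes a secret bit.

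The closest earlier idea is to distribute seeds so that the parties share either zero or a pseudorandom string. Boyle, Gilboa and Ishai [12] did this for distributed point functions with exponentially many seeds, and Goel, Wang and Wang [13] with polynomially many. Our matrix is a design of this kind that the parties can generate cheaply themselves.

We also borrow the amplification of weak privacy [14], formula evaluation by multiplying only with fixed secrets [15], and the emulation of a party by a group [16]. Expanding a little secure computation into a lot follows the spirit of [17] [10].

Section II gives the preliminaries. Section III develops the general algorithms, Section IV applies them to clustering, and Section V lists what remains open.

## II. Preliminaries

### A. k-means clustering algorithm

The input is $n$ points $x_1,\ldots,x_n$ and $k$ centers $\mu_1,\ldots,\mu_k$ in $m$ dimensions, with $k,m\le n$. Coordinates are nonnegative integers of at most $\lambda$ bits, where $\lambda$ is the security parameter. An iteration assigns each point to its nearest center, breaking ties by index. It then replaces each center by the mean of its cluster, rounded down. An empty cluster keeps its center.

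### B. Communication model

As in [1], every two parties have a private connection, and a party can send or receive one constant-size package per unit of time. We do not use broadcast. Local computation must be polynomial but is not counted as time.

The numbers $r,S,n,m,k$ are bounded by arbitrary polynomials in $\lambda$. The polynomial hidden by $\tilde O$ depends only on the cryptographic primitives. We compute in a prime field $\mathbb F_p$ with $p\le 2^{4\lambda}$, allowing $p=2$. Put $L=\lceil\log_2p\rceil+\lambda$, so that a uniform $L$-bit integer reduced modulo $p$ is within distance $2^{-\lambda}$ of uniform.

A *coalition* is any set of parties, fixed in advance, that follows the algorithm and pools its inputs, coins and received messages. These form its *view*. The other parties are *honest*. Computational indistinguishability refers to nonuniform polynomial time.

### C. Assumptions

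- **OT.** A semi-honest oblivious transfer protocol exists. It follows that two parties can evaluate any polynomial-size circuit with polynomial communication, so that each view can be simulated from that party's input and output [4] [18].
- **Shallow weak PRF.** There is an efficiently sampled key $K\in\{0,1\}^\kappa$ and a Boolean function $f_K$ with two properties. First, polynomially many pairs $(u,f_K(u))$ with independent uniform $u$ are indistinguishable from pairs with independent uniform second entries. Second, from $u$ one can construct in polynomial time a Boolean formula $\Phi_u$ with $\Phi_u(K)=f_K(u)$.
- **Local PRG.** There is a pseudorandom generator $G:\{0,1\}^s\to\{0,1\}^{s^2}$ in which each output bit depends on $O(1)$ input bits. Any output length $s^{1+\varepsilon}$ gives this by composition.

Every pseudorandom function in $NC^1$ is a shallow weak PRF. Hardness of factoring Blum integers gives such a function [19] as well as OT [18]. Each assumption implies one-way functions, and hence an ordinary pseudorandom function $F$ [18], which we use to generate seeds and field elements.

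### D. Secure arithmetic

We use the arithmetic black box of [20], called a *box* for short. A box serves a group of parties, stores field elements, and executes public commands:

- *Input:* store a value supplied privately by one party.
- *Linear:* store a public affine combination of stored values.
- *Multiply:* store the product of two stored values.
- *Open:* announce a stored value to the group.

Input and Linear will need no communication. We call Multiply and Open the *paid* commands.

To define privacy, let a polynomial-time *tester* adaptively issue commands and choose all inputs. After setup and after each command, it receives any opened value and the coalition's view. An algorithm *implements* a box if, for every coalition, no tester can distinguish it from an ideal box with a polynomial-time simulator. The simulator produces the views from only the commands, the coalition's inputs and the opened values.

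An implementation may replace an ideal box inside another algorithm, since the surrounding system is a tester [21]. If the coalition contains the whole group, the simulator knows all inputs and runs the algorithm itself. We therefore omit this case from the proofs.

Boolean computation in a box is standard [22], and we recall the steps.

1) For a random element $a$, add one random input from each party. If $p=2$, this is a random bit. Otherwise open $a^2$. If it is nonzero, let $c$ be its smaller square root. Then $(1+a/c)/2$ is a uniform bit independent of $a^2$. With $\lambda$ attempts, failure is negligible.
2) On bits, AND is a multiplication and NOT is affine.
3) For the binary digits of $x$, generate $L$ random bits $a_j$ and open $d=x+\sum_{j<L}2^ja_j$, which is almost uniform. Compute the digits of $(d-\sum_j2^ja_j)\bmod p$ by a Boolean circuit. Recombining digits is linear.
4) To deliver $x$ to one party, let that party input a random mask, and open the masked value.

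**Lemma 2.1:** A box can apply a randomized Boolean circuit of size $s$, counting inputs and outputs, to stored values using $\tilde O(s)$ paid commands. Results may be stored, opened or delivered privately. If the group has an honest member, then up to negligible statistical error the coalition learns nothing about the stored values or the circuit's coins beyond the results it receives. □

### E. Round robin and vectors summing to zero

The complete graph on $g$ vertices is a union of at most $g$ matchings. Thus every pair among $g$ parties can perform a task of time $\tilde O(1)$ within total time $\tilde O(g)$. This is the *single round robin* of [1].

Write $[y]$ when each $P_h$ holds a share $y_h$ and $\sum_hy_h=y$. The shares need not be random. Suppose each ordered pair $(i,h)$ has a common key, from which $F$ and a counter give a new pad $\tau_{ih}\in\mathbb F_p$ on every use. The following is Chaum's method [23] on a tree.

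**Algorithm 1: reveal $[y]$.**

1) Each $P_h$ forms the submission $y_h+\sum_{i\ne h}(\tau_{hi}-\tau_{ih})$.
2) The submissions are added up a balanced binary tree, and the total $y$ is passed down.

Each party sends or receives at most six field elements, and the time is $\tilde O(1)$. The linear map from the pads between honest parties to their contributions to the honest submissions is onto the vectors summing to zero. This gives the following.

**Lemma 2.2:** If the pads between honest parties are fresh and uniform, the honest submissions are uniform subject to their sum, conditioned on all shares and other pads. They can therefore be sampled from $y$ and the coalition's submissions. □

## III. Parallel Privacy-Preserving Multi-Party Algorithms

We give two operations on boxes. *Renewal* uses a box briefly to set up a faster box for the same group. *Merging* joins the boxes of several groups into a slower box for their union. Alternating them proves the main theorem.

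### A. Multiplication by a hidden bit

Consider parties $P_1,\ldots,P_g$ and a matrix of seeds $s_{i,c}$ with rows $1,\ldots,g$ and columns $0,\ldots,g$. Let $\pi$ be a uniform permutation of $\{0,\ldots,g\}$. Party $P_h$ holds row $h$, the index $\pi(h)$, and column $\pi(h)$. The column $z=\pi(0)$ is *vacant*.

Let $\beta(c)\in\{0,1\}$ be the parity of $c$. We call $b=\beta(z)$ the *hidden bit* of the matrix.

**Algorithm 2: compute $[by]$ from $[y]$.**

1) For a new counter value $\nu$, let $\rho_{i,c}=F_{s_{i,c}}(\nu)\in\mathbb F_p$. Each $P_h$ computes
$$v_h=\sum_c\rho_{h,c}-\sum_i\rho_{i,\pi(h)},\qquad w_h=\sum_c\beta(c)\rho_{h,c}-\beta(\pi(h))\sum_i\rho_{i,\pi(h)}.$$
2) Each $P_h$ sets $b_h=-\beta(\pi(h))$, and $P_1$ adds $\sum_c\beta(c)$ to $b_1$.
3) Using Algorithm 1, the parties reveal $e=\sum_h(y_h+v_h)$.
4) Each $P_h$ takes $eb_h-w_h$ as its share.

For correctness, note that in the sums over $h$ every column is added once, and every column other than $z$ is subtracted once. With $v=\sum_i\rho_{i,z}$ we get
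$$\sum_hv_h=v,\qquad \sum_hw_h=bv,\qquad \sum_hb_h=b.$$
The new shares therefore sum to $(y+v)b-bv=by$. The only revealed value is
$$e=y+\sum_i\rho_{i,z}.\tag{1}$$

For privacy, fix a party $P_h$ and disclose the column indices of all other parties. Two columns remain, and either is equally likely to be vacant. Call the hidden bit *good* if these columns have different parities. A good bit is uniform given the disclosed indices. The remaining columns form a uniform pair, so the bit is good with probability
$$\lfloor(g+1)^2/4\rfloor\Big/\binom{g+1}{2}\ge\frac12.$$

Given several matrices, we can multiply by any formula in their hidden bits. For Boolean values $\phi,\psi$ we have
$$(\neg\phi)y=y-\phi y,\qquad(\phi\wedge\psi)y=\phi(\psi y),\qquad(\phi\oplus\psi)y=\psi y+\phi\,(y-2\psi y).$$
Each rule invokes each subformula once, since $[\psi y]$ can be reused. Disjunctions reduce to the first two rules.

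**Lemma 3.1:** For a formula $\phi$ in hidden bits and public constants, $[\phi y]$ can be computed from $[y]$ with at most one call of Algorithm 2 per leaf. For a fixed party $P_h$, independently generated hidden bits are good independently, each with probability at least $1/2$. Given the other parties' column indices, the good bits are uniform and independent. □

### B. Renewing a box

Suppose the $g$ parties have an ideal *helper* box. They use it to tie a key of the shallow weak PRF to hidden bits.

**Algorithm 3-1: setup.**

1) In the helper box, sample $K$ and independent permutations $\pi_t$, for $t=(j,l)$ with $1\le j\le\kappa$ and $1\le l\le\lambda$. Let $b^{(j,l)}$ be their hidden bits. Deliver every $\pi_t(h)$ to $P_h$, and open
$$\delta_j=K_j\oplus b^{(j,1)}\oplus\cdots\oplus b^{(j,\lambda)}.$$
2) Each $P_i$ chooses a master key $\sigma_i$ and defines its row of matrix $t$ by $s^t_{i,c}=F_{\sigma_i}(t,c)$.
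3) For all $t$ and $i\ne h$, a two-party computation on inputs $\sigma_i$ and $\pi_t(h)$ gives $s^t_{i,\pi_t(h)}$ to $P_h$ and nothing to $P_i$. The pair also exchanges its keys for Algorithm 1.

The helper box is not used again. Substituting $K_j=\delta_j\oplus\bigoplus_lb^{(j,l)}$ in $\Phi_u$ expresses $f_K(u)$ as a formula of size $\tilde O(1)$ in hidden bits.

**Algorithm 3-2: commands of the renewed box.**

1) *Input:* the owner takes the value as its share, and the others take zero.
2) *Linear:* compute on shares locally, with $P_1$ adding the constant term.
3) *Open:* run Algorithm 1.
4) *Multiply $[x]$ and $[y]$:* $P_1$ sends fresh uniform $u_0,\ldots,u_{L-1}$ down the tree. Let $a=\sum_j2^jf_K(u_j)$. Apply Lemma 3.1 to $[1]$ and to $[y]$ to obtain $[a]$ and $[ay]$. Reveal $d=x+a$, and store $d[y]-[ay]$.

*Correctness.* The stored product is $(x+a)y-ay=xy$. All our identities hold for arbitrary values of the matrix entries and pads.

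*Privacy.* Fix an honest party $P_h$. By Lemma 2.1 and two-party security, we may assume that the setup shows the coalition only $\delta$ and its own column indices, rows, columns and keys. We change the experiment in five steps.

(a) Replace the seeds in honest rows by independent uniform strings. This is indistinguishable because honest master keys are used only through $F$.

(b) Replace by random functions the functions keyed by the seeds $s^t_{h,\pi_t(0)}$, and those keyed by the pad keys of two honest parties. These keys are now independent, uniform and absent from the view, so this is also indistinguishable.

(c) In each call of Algorithm 1, sample the honest submissions from the total and the coalition's submissions, as in Lemma 2.2. Honest shares are no longer needed to run the experiment.

In each call of Algorithm 2, the total (1) contains the fresh uniform term $\rho_{h,z}$. This term now enters the experiment only through $e$, because the resulting value $by$ does not depend on it. We may thus draw every $e$ uniformly. Neither change alters the distribution.

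(d) The permutations now enter only through the coalition's column indices and $\delta$. Condition on the column indices of all parties other than $P_h$. By Lemma 3.1, except with probability $\kappa2^{-\lambda}$, every $\delta_j$ contains a good bit. In that case $\delta$ is uniform and independent of $K$. Replace it by an independent uniform string.

(e) The key $K$ now enters only through the values $f_K(u_j)$ at independent uniform inputs. Replace these by uniform bits, using weak pseudorandomness. Each $d$ is then within $2^{-\lambda}$ of uniform given the past, so replace it by a uniform element.

The final experiment is a simulation. It runs the coalition's programs on an independently sampled setup, draws all $e$ and $d$ uniformly, and takes the totals of Open commands from the ideal box.

*Time.* A permutation is sampled, with negligible error, by sorting $g+1$ random $\lambda$-bit tags with a network of $O(g\log^2g)$ comparators [24]. Hence Step 1 of the setup uses $\tilde O(g)$ paid commands. Step 3 takes time $\tilde O(g)$ by round robin. Each later paid command uses the tree $\tilde O(1)$ times.

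**Lemma 3.2:** Assume OT and a shallow weak PRF. After $\tilde O(g)$ paid commands to a helper box and further time $\tilde O(g)$, a group of $g$ parties implements a box in which each of any polynomial number of paid commands takes time $\tilde O(1)$. □

### C. Merging boxes

Suppose $q$ disjoint groups each have an ideal box and a designated leader. We let each group act as one party of GMW.

Fix a private two-party protocol $\Pi$ in which a sender holds $(x,\tau)$, a receiver holds $y$, and only the receiver gets an output, namely $xy+\tau$. Two groups can run $\Pi$ by Lemma 2.1. Each keeps its coins and state in its box, computes its next message there, and opens it. Its leader passes the message to the other leader, who inputs it to the other box.

**Algorithm 4: commands of the merged box.** A value $x$ is stored as $x=\sum_ix_i$, with $x_i$ in box $i$.

1) *Input* and *Linear:* proceed as in Algorithm 3-2, with groups in place of parties.
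2) *Multiply:* for each ordered pair $i\ne j$, box $i$ draws a uniform $\tau_{ij}$, and $\Pi$ gives $\omega_{ij}=x_iy_j+\tau_{ij}$ to box $j$. Box $i$ stores
$$x_iy_i+\sum_{j\ne i}(\omega_{ji}-\tau_{ij}).$$
3) *Open:* multiply the value by the stored constant 1, and open the resulting share in each box. The leaders exchange these shares and pass the total down their groups' trees.

*Correctness.* The pads cancel, leaving $\sum_{i,j}x_iy_j=xy$.

*Privacy.* Call a group *safe* if it has an honest member. By Lemma 2.1, the box of a safe group discloses only the messages of $\Pi$ and the shares opened in Step 3.

For any other group, the members' view can be sampled from their inputs and the view of the emulated party. In particular, the random inputs that produced each of its coins can be sampled by rejection. It therefore suffices to consider an adversary who controls the unsafe groups and reads every transcript of $\Pi$.

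A transcript between two safe groups can be simulated without their inputs. Indeed, it is part of both parties' views. Privacy against the sender lets us change $y$, and privacy against the receiver lets us change $(x,\tau)$ while preserving $xy+\tau$. Consequently the transcripts on
$$(x,\tau;y),\quad(x,\tau;0),\quad(-\tau,\tau;0),\quad(-\tau,\tau;1),\quad(0,0;1)$$
are indistinguishable.

If exactly one of the two groups is safe, we use the simulator of $\Pi$. An unsafe sender has no output. An unsafe receiver gets $\omega_{ij}$, which is fresh and uniform. Executions between unsafe groups are run as prescribed.

Finally, the share opened by a safe group $i$ contains $\sum_j(\tau_{ji}-\tau_{ij})$ over the other safe groups $j$. These pads are fresh and no longer occur in the transcripts. As in Lemma 2.2, the safe groups' shares can be sampled from the opened value and the unsafe groups' shares.

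*Time.* One execution of $\Pi$ uses $\tilde O(1)$ paid commands in two boxes and $\tilde O(1)$ bits between the leaders. Disjoint groups work simultaneously, so a round robin on the groups suffices.

**Lemma 3.3:** Assume OT. If $q$ disjoint groups have boxes taking time at most $T\ge1$ per paid command, their union implements a box taking time $\tilde O(qT)$ per paid command, with no further setup. □

### D. General computation

Repeated merging alone loses a polynomial factor in $\lambda$ at every level. Renewal removes this factor before it can accumulate.

**Algorithm 5: build a box for a group.**

1) A single party acts as its own box.
2) Otherwise split the group into two nearly equal halves, and build their boxes simultaneously.
3) Merge the two boxes by Algorithm 4.
4) Use the merged box as the helper in Algorithm 3-1, and return the renewed box.

*Time.* By Lemma 3.2, every returned box takes time $\tilde O(1)$ per paid command, with the same hidden polynomial at all levels. By Lemma 3.3 with $q=2$, every helper also takes time $\tilde O(1)$ per paid command. The setup time for groups of size at most $g$ thus satisfies
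$$T(g)\le T(\lceil g/2\rceil)+\tilde O(g),$$
which gives $T(g)=\tilde O(g)$.

For $r$ parties, form $\lceil r/g\rceil$ groups of size at most $g$. Run Algorithm 5 in all of them simultaneously, and merge the results once. A paid command then takes time $\tilde O(r/g)$.

*Privacy.* The construction is a tree of $O(r)$ merges and renewals. Its depth is not constant, so we check the composition. The number of commands sent to a helper does not depend on how the renewed box is used. Hence one polynomial bounds the number of commands at every node.

Replace the nodes by ideal boxes and their simulators, one at a time, starting from the leaves. Each simulator runs once on the commands of its own node, so their running times add. At each replacement the rest of the system, including the simulators already installed, is therefore a polynomial-time tester. A nonnegligible overall advantage would give a nonnegligible advantage at one node, contrary to Lemma 3.2 or Lemma 3.3.

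For $S\ge1$ paid commands, choose $g=\min(r,\lceil\sqrt{rS}\rceil)$.

**Theorem 3.4:** Assume OT and a shallow weak PRF. For every $1\le g\le r$, and without trusted setup, $r$ parties can implement a box against any static semi-honest coalition, with communication time $\tilde O(g)$ for setup and $\tilde O(r/g)$ per paid command. In particular, any circuit over $\mathbb F_p$ with $S$ multiplications and outputs, and polynomially many inputs and linear gates, can be privately evaluated in communication time
$$\tilde O\big(S+\sqrt{rS}\big).\qquad\square$$

*More discussions:* OT is necessary, since a box private against $r-1$ parties yields OT between any two of them. For $S=1$ the theorem gives private summation with $\tilde O(r^{3/2})$ bits in total, so for large $r$ most pairs never communicate. Perfectly private summation against arbitrary coalitions needs $\Omega(r^2)$ messages [25].

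### E. A constant number of bits per gate

Let $p=2$. We now remove the polynomial in $\lambda$ from the amortized cost. We use a local PRG instead of $f$, and protect its seeds with a constant-rate code.

We need the following form of algebraic geometric secret sharing [26], in which $*$ is the coordinatewise product. There are a fixed field $\mathbb E=\mathbb F_{2^\eta}$ and a constant $\gamma$ such that, for every $\lambda$, one can efficiently construct $N\le\gamma\lambda$ and linear maps $\mathrm{Enc}$ and $\mathrm{Dec}$ with these properties:

- $\mathrm{Enc}(\mathbf x;\xi)\in\mathbb E^N$ encodes $\mathbf x\in\mathbb E^\lambda$. For uniform $\xi$, the distribution of any $\lambda$ coordinates does not depend on $\mathbf x$.
- $\mathrm{Dec}(\mathrm{Enc}(\mathbf x;\xi)*\mathrm{Enc}(\mathbf y;\xi'))=\mathbf x*\mathbf y$ for all arguments.

Fix a constant integer $\theta$ with $2^\theta\ge\eta2^{\gamma+1}$, and put $s=\lambda+\lceil\sqrt S\rceil$.

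**Algorithm 6: evaluate a Boolean circuit.**

1) Obtain a helper box by merging the $r$ single parties. In it, sample seeds $K^1,\ldots,K^\lambda\in\{0,1\}^s$. For each $j\le s$, sample a random encoding $\mathbf c_j$ of $\mathbf k_j=(K^1_j,\ldots,K^\lambda_j)$.
2) Open the XOR of each bit of each $\mathbf c_j$ with $\theta$ new hidden bits. Distribute the column indices, matrices and pad keys as in Algorithm 3-1.
3) For $i\le\lceil S/\lambda\rceil$, let $\mathbf a_i=(G(K^1)_i,\ldots,G(K^\lambda)_i)$. Each party chooses a uniform share of a vector $\mathbf y_i\in\mathbb F_2^\lambda$. Compute $[\mathbf a_i]$ and $[\mathbf a_i*\mathbf y_i]$ as explained below. The coordinates give at least $S$ triples $([a],[y],[ay])$.
4) Handle Input, Linear and Open as in Algorithm 3-2. To multiply $[x]$ and $[x']$, use a new triple as in [27]: reveal $d=x+a$ and $d'=x'+y$, and store $dd'+d[y]+d'[a]+[ay]$.

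*Correctness and cost.* For a shared vector $\mathbf y\in\mathbb F_2^\lambda$,
$$\mathbf k_j*\mathbf y=\mathrm{Dec}(\mathbf c_j*\mathrm{Enc}(\mathbf y;0)).$$
Both maps can be applied to shares locally. Each of the $N$ products in $\mathbb E$ is an $\mathbb F_2$-linear function of $\eta^2$ products of a bit of $\mathbf c_j$ with a shared bit. By Lemma 3.1, each of those takes $\theta$ calls of Algorithm 2. Multiplication by $\mathbf k_j$ thus takes $O(\lambda)$ calls.

An output bit of $G$ is a polynomial in $O(1)$ seed bits, so multiplication by $\mathbf a_i$ also takes $O(\lambda)$ calls. Applying it to the all-ones vector and to $\mathbf y_i$ produces $\lambda$ triples. Each call costs a party at most six bits, and so Steps 3 and 4 cost $O(S+\lambda)$ bits per party. The value stored in Step 4 is $(d+a)(d'+y)=xx'$.

Steps 1 and 2 create $O(s\lambda)$ hidden bits. They use $\tilde O(sr)$ paid commands of time $\tilde O(r)$ each, and further time $\tilde O(sr)$.

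*Privacy.* Steps (a)–(c) of Section III-B apply unchanged. Condition on the column indices of all parties other than the honest $P_h$. Call a symbol of $\mathbf c_j$ *exposed* if one of its $\eta$ bits is masked by no good bit.

Symbols are exposed independently, each with probability at most $\eta2^{-\theta}$, and independently of their values. The probability that more than $\lambda$ symbols of $\mathbf c_j$ are exposed is at most
$$2^N(\eta2^{-\theta})^\lambda\le2^{-\lambda}.$$
The opened bits of unexposed symbols are uniform and independent. By the first property of the code, except with probability $s2^{-\lambda}$, Step 2 is therefore independent of the seeds. We may simulate it by encoding zero vectors.

The seeds now enter only through the masks $a$, which we replace by uniform bits using the security of $G$. The masks $y$ are uniform because of the honest shares, and after step (c) they occur only in $d'$. Thus all $d$ and $d'$ can be drawn uniformly, which completes the simulation.

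**Theorem 3.5:** Assume OT and a local PRG. Without trusted setup, $r$ parties can evaluate any polynomial-size circuit over $\mathbb F_2$ with $S$ multiplications and outputs, privately against any static semi-honest coalition, while each sends and receives $O(S)+\tilde O(r^2\sqrt S)$ bits. The constant in $O(S)$ is independent of $r$ and $\lambda$. □

## IV. Parallel Privacy-Preserving k-Means Algorithms

Choose a prime $p$ with $n4^\lambda<p\le 2n4^\lambda$, so that no sum below wraps around. In the box of Theorem 3.4, adding one number from every party needs no paid command. By Lemma 2.1, comparing or dividing two such sums needs $\tilde O(1)$ paid commands. This replaces the secure add and compare operation of [1].

### A. Vertically partitioned data

There are $r=m$ parties, and $P_h$ holds coordinate $h$ of every point and center. It inputs $(x_{ih}-\mu_{jh})^2$ for all $i,j$. The box adds over $h$, finds the nearest center of each point, and opens its index. Each party then updates its coordinate of the centers locally. This uses $\tilde O(nk)$ paid commands, and $r\le nk$.

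### B. Horizontally partitioned data

There are $r=n$ parties, each holding one point, and the centers are public. A party inputs its point and the count 1 for its own cluster, and zeros for all other clusters. The box adds the inputs, performs $mk$ integer divisions, and opens the new centers. The test for an empty cluster is part of the circuit. This uses $\tilde O(mk)$ paid commands.

### C. Arbitrarily partitioned data

Each entry of the data belongs to one of $r\le nm$ parties, and the centers are public. A party inputs its entries, with zeros elsewhere, and its contribution to each of the $nk$ squared distances. The box adds these and computes all cluster labels without opening them.

To total the clusters, give each point count 1 and append one dummy record per label, with zero coordinates and count 0. Sort the $n+k$ records by label with a sorting network [24], placing the dummy last among equal labels. Scan them with a running sum that is written into each dummy and then reset.

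A second sort brings the dummies to the front in label order. The box then divides and opens the centers as in Section IV-B. The labels take $\tilde O(nk)$ paid commands and the rest takes $\tilde O(nm)$.

Applying Theorem 3.4 to the three algorithms gives the following.

**Theorem 4.1:** Assume OT and a shallow weak PRF, and let $k,m\le n$. Against any static semi-honest coalition, one k-means iteration can be performed privately in communication time

- $\tilde O(nk)$ for vertically partitioned data, revealing only the cluster assignments;
- $\tilde O(mk+\sqrt{nmk})$ for horizontally partitioned data with public centers, revealing only the new centers;
- $\tilde O(n(k+m))$ for arbitrarily partitioned data with public centers, revealing only the new centers. □

*More discussions:* Up to the polynomial in $\lambda$, the vertical bound equals the communication time of [1], now with privacy against every coalition. The horizontal bound is weaker than that of [1] when $n$ is much larger than $mk$. As usual, privacy does not restrict what can be inferred from the outputs themselves.

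## V. Conclusion

Oblivious transfer and a shallow weak pseudorandom function suffice to remove the factor $r$ from the communication time of GMW on circuits with at least $r$ multiplications. Parallel speedup of communication thus holds for general problems, under assumptions not known to imply homomorphic encryption.

The results are asymptotic. Our algorithms evaluate cryptographic primitives inside boxes, and each party still performs local work at least proportional to $r$ per gate. We do not know whether OT alone suffices, or whether the term $\sqrt{rS}$ can be reduced under our assumptions. Malicious and adaptive coalitions are also left for future work.
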